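# Identification of the Parameter Uncertainty Set in the Presence of Disturbance: The Necessary Number of Samples with and without Feedback

Claude

*Autonomous unpublished manuscript*

The set in which a time varying parameter moves is identified from scalar outputs corrupted by bounded disturbance. The set is an arbitrary compact convex subset of the unit ball of $\mathbf R^m$, $m\ge2$, the disturbance bound is unknown, and the regressor can be chosen in the unit ball. The stochastic assumption is tightness: the disturbance and the parameter, conditionally independent, come within $s$ of their worst values with probabilities at least $p_v(s)$ and $p_\eta(s)$. For given tightness functions satisfying a regularity condition, the worst case number of samples needed for Hausdorff error $r$ and confidence $1-\gamma$ is determined up to constant factors, for all small $r$ and all $\gamma\le1/4$. It is

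$$\frac{r^{-(m-1)/2}\ln(1/(r\gamma))}{p_v(r)p_\eta(r)}\ \text{ with feedback},\qquad \frac{r^{-(m-1)}\ln(1/\gamma)}{p_v(r)p_\eta(r)}\ \text{ in open loop}.$$

The optimal estimates contain the true set with the stated confidence. With feedback, identifying the whole set costs at most a logarithmic factor more than validating one given $l_2$ bound.

**Key Words:** Set membership identification, uncertainty set, input design, tightness, sample complexity.

## 1. Introduction

Robust control needs a set that covers every value the plant parameter can take and is not much larger. Set membership identification$^{1)}$ supplies a set of parameters, and its convergence has been studied both for regression models$^{2),3)}$ and for dynamical systems$^{4),5)}$. In these studies the parameter is constant, and the set containing the disturbance is known, or known up to one scalar.

Kitamura and Fujisaki$^{6)}$ let the parameter vary in an $l_2$ ball of given radius. They showed that the membership set shrinks to the center if the bounds are *tight*, and they gave a sufficient number of samples. Tightness in every direction means that the given ball is exactly the closed convex hull of the parameter values. The shape and size of the uncertainty, which decide robust stability, must therefore be known beforehand.

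This paper keeps tightness and removes that knowledge. We ask how many samples it takes to identify the uncertainty set itself, and how the regressors should be chosen. For freely chosen bounded regressors and regular tightness functions, we answer both questions up to constant factors. Choosing the regressors from past outputs reduces the polynomial cost of the unknown shape from $r^{-(m-1)}$ to its square root, and no experiment can do better in the worst case. For a polytope the same procedure pays only logarithmic factors, without being told that the set is a polytope.

Several lines of work are close to this question. Interval predictor models$^{7)}$ and conformance based identification$^{8)}$ fit uncertainty sets to data, but their guarantees concern the coverage of future outputs rather than the distance to the true set. Convex sets have been estimated from support values with Gaussian errors in directions chosen in advance$^{9),10)}$, and from noisy observations of the whole random vector$^{11)}$. Here a sample reveals one projection of one random point, and its distribution is unknown.

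The exponent $(m-1)/2$ comes from Dudley's approximation of a *known* convex body$^{12)}$. Adaptive refinement from exact measurements has been studied in the plane$^{13),14)}$ and, with access to support points, in higher dimensions$^{15)}$. Adaptive sampling also helps in univariate convex regression$^{16)}$. Our counting lemma (Lemma 2) is a version of the cap covering technique$^{17)}$ and of the volume sensitive bound of Arya et al.$^{18)}$, and we include a short proof. The lower bounds use the standard devices of moment matching and Fano's inequality. The contributions are the identification procedure and the matching bounds under tightness alone.

We first show, in a deterministic setting, how the error of an outer bound can be halved with few directions. We then count the samples that suffice in a stochastic setting, and prove that they are necessary. An example compares the orders.

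## 2. The Uncertainty Set

We study the single-output system

$$y_i=\phi_i^T\theta_i+v_i,\qquad \theta_i=\theta+\eta_i\in\Theta,\qquad |v_i|\le\epsilon,\qquad i=1,\dots,N. \tag{1}$$

Only $\phi_i\in\mathbf R^m$ and $y_i\in\mathbf R$ are measured, and $m\ge2$. The compact convex set $\Theta$ and the bound $\epsilon\ge0$ are unknown. In the reference$^{6)}$, $\Theta$ is a ball of known radius and $\epsilon$ is known.

Let $B$ be the Euclidean unit ball, $S$ its boundary, and $\sigma$ the uniform probability on $S$. After scaling, we assume that $\Theta\subset B$ and that the experimenter may choose any $\phi_i\in B$. In an FIR model, a desired regressor is set up by $m$ input values.

For a compact convex set $K$, define the support function and the cap of depth $s$ in the direction $u\in S$ by

$$h_K(x)\doteq\max_{z\in K}x^Tz,\qquad C_K(u,s)\doteq\{z\in K: u^Tz\ge h_K(u)-s\}.$$

The Hausdorff distance is $\operatorname{dist}(K,K')=\max_{u\in S}|h_K(u)-h_{K'}(u)|$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, $C$ depends only on $m$.

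A pair $(K,\epsilon')$ is consistent with the data exactly when

$$-h_K(-\phi_i)-\epsilon'\le y_i\le h_K(\phi_i)+\epsilon'\quad\text{for all } i. \tag{2}$$

Enlarging a consistent pair keeps it consistent, so the membership set of pairs never shrinks to a point. An outer bound of $\Theta$ has to come from samples for which the true pair nearly attains equality in (2). We call a sample with $\phi_i\in S$ *$s$-extreme* if

$$y_i\ge h_\Theta(\phi_i)+\epsilon-2s.$$

## 3. The Size of an Outer Bound

This section uses no probability. Fix a nonempty compact convex set $O\subset B$ and a number $0<d\le2$. We think of $O$ as an outer bound with error $d$, that is,

$$\Theta\subset O\subset\Theta+dB. \tag{3}$$

The idea is that the unknown error $e\doteq h_O-h_\Theta$ varies slowly in a metric determined by the known set $O$.

**Definition 1.** Put $G=O+dB$. For $u\in S$, the *local norm*, the *window* of radius $\rho$, and the *cap area* are

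$$|x|_u\doteq\frac1d\max_{z,z'\in C_G(u,d)}x^T(z-z'),$$

$$W(u,\rho)\doteq\{u'\in S:|u'-u|_u\le\rho\},\qquad \xi(u)\doteq\frac{\operatorname{vol}C_G(u,d)}{d}.$$

The cap contains a ball of diameter $d$ and lies in $3B$. Hence

$$\|x\|_2\le|x|_u\le 6\|x\|_2/d,\qquad |u|_u=1. \tag{4}$$

For $s\ge d$, the homothety of ratio $d/s$ about a maximizer of $u^Tz$ on $G$ maps $C_G(u,s)$ into $C_G(u,d)$. Thus, for $z,z'\in C_G(u,s)$,

$$|x^T(z-z')|\le s|x|_u,\qquad \operatorname{vol}C_G(u,s)\le(s/d)^m\operatorname{vol}C_G(u,d). \tag{5}$$

**Lemma 1.** Let $u'\in W(u,\rho)$ with $\rho\le1/2$. Then $|\cdot|_{u'}$ and $|\cdot|_u$ differ by at most a factor $2$, and $\xi(u')$ and $\xi(u)$ by at most a factor $2^m$. If (3) holds, then also

$$|e(u')-e(u)|\le2\rho d. \tag{6}$$

*Proof:* Let $z_0$ maximize $u^Tz$ on $G$. For $z\in G$, put $\tau=h_G(u)-u^Tz$ and $\tau'=h_G(u')-u'^Tz$. By (5),

$$|u'^T(z_0-z)-\tau|\le\max(\tau,d)/2 .$$

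This gives $\tau'\ge\tau/2$ whenever $\tau\ge d$. It also gives $h_G(u')-u'^Tz_0\le d/2$, and hence $\tau'\le d/2+\tau+\max(\tau,d)/2$. Therefore

$$C_G(u',d)\subset C_G(u,2d),\qquad C_G(u,d)\subset C_G(u',2d),$$

and the first two claims follow from (5).

Under (3), the set $\Theta'=\Theta+dB$ lies in $G$, and $e=h_G-h_{\Theta'}$ takes values in $[0,d]$ on $S$. So the maximizers of $u^Tz$ and of $u'^Tz$, on $G$ and on $\Theta'$, all lie in $C_G(u,2d)$. Let $z_1$ maximize $u'^Tz$ on $G$, and let $z_2$ maximize $u^Tz$ on $\Theta'$. Then

$$e(u')-e(u)\le(u'-u)^T(z_1-z_2)\le2\rho d.$$

The other two maximizers give the opposite inequality. $\square$

From now on $\lambda=1/24$. Let $U=U(O,d)\subset S$ be a maximal set of directions whose windows $W(u,\lambda/5)$ are pairwise disjoint.

**Lemma 2.** The windows $W(u,\lambda)$, $u\in U$, cover $S$. Moreover,

$$\sigma(W(u,\lambda/5))\gtrsim d^{m-1}/\xi(u)\quad\text{for all }u\in S, \tag{7}$$

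$$\#U\lesssim d^{1-m}\int_S\xi\,d\sigma\lesssim d^{-(m-1)/2},\qquad \sum_{u\in U}\xi(u)\lesssim1. \tag{8}$$

*Proof:* Take $u'\in S$. By maximality, $W(u',\lambda/5)$ meets some $W(u,\lambda/5)$, $u\in U$, at a point $u''$. Two applications of Lemma 1 give $|\cdot|_u\le4|\cdot|_{u'}$. Hence

$$|u'-u|_u\le4|u'-u''|_{u'}+|u''-u|_u\le\lambda .$$

By John's theorem, there are a point $c$ and a centered ellipsoid $E$ with $c+E\subset C_G(u,d)\subset c+mE$. The unit ball of $|\cdot|_u$ contains $\frac{d}{2m}E^\circ$, where $E^\circ$ is the polar of $E$. Its volume is therefore $\gtrsim d^m/\operatorname{vol}E\ge d^{m-1}/\xi(u)$.

If $|x|_u\le\lambda/20$, then (4) shows that $(u+x)/\|u+x\|_2\in W(u,\lambda/5)$ and $\|u+x\|_2\le2$. So the cone over this window has volume $\gtrsim d^{m-1}/\xi(u)$ inside $2B$. This proves (7).

The small windows are disjoint, and $\xi$ is comparable to $\xi(u)$ on each of them. Thus (7) yields

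$$\sum_{u\in U}\xi(u)^q\lesssim d^{1-m}\int_S\xi^{q+1}d\sigma,\qquad q=0,1.$$

Appendix A proves $\int_S\xi^2d\sigma\lesssim d^{m-1}$. This and the Cauchy–Schwarz inequality give (8). $\square$

We now define the update. Given an estimate $\hat\epsilon$ and a batch of samples, let $\hat e(u)$, $u\in U$, be

$$\min\{h_O(\phi_i)+\hat\epsilon-y_i:\ \phi_i\in W(u,\lambda)\}$$

rounded down to a multiple of $\lambda d$. Set

$$O^+\doteq\{z\in O:\ u'^Tz\le h_O(u')-\hat e(u)+d/4\ \text{ for all }u\in U,\ u'\in W(u,\lambda)\}. \tag{9}$$

If some window has no sample, or if this set is empty, put $O^+=O$. The rounding ensures that only countably many sets occur under iteration, so no question of measurability arises.

**Theorem 1.** For the system (1), assume (3) and $\epsilon-\lambda d\le\hat\epsilon\le\epsilon$. Suppose that each window $W(u,\lambda)$, $u\in U$, contains the regressor of a $\lambda d$-extreme sample of the batch. Then

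$$\Theta\subset O^+\subset\Theta+(d/2)B .$$

*Proof:* Fix $u\in U$ and $u'\in W(u,\lambda)$. Each term of the minimum equals

$$e(\phi_i)+\{h_\Theta(\phi_i)+\epsilon-y_i\}-(\epsilon-\hat\epsilon).$$

By (6), $|e(\phi_i)-e(u')|\le4\lambda d$. The quantity in braces is nonnegative, and it is at most $2\lambda d$ for an extreme sample. So the minimum lies between $e(u')-5\lambda d$ and $e(u')+6\lambda d$. After rounding, $|\hat e(u)-e(u')|\le6\lambda d=d/4$.

The bound on $u'^Tz$ in (9) therefore lies between $h_\Theta(u')$ and $h_\Theta(u')+d/2$. Since the windows cover $S$, both inclusions follow. $\square$

By (8), about $d^{-(m-1)/2}$ extreme samples suffice to halve the error. Their directions depend on $O$, and this is where feedback is useful.

## 4. Convergence Property of the Outer Bound

We turn to the stochastic setting. The next definition carries the tightness of the references$^{2),6)}$ over to a general convex set.

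**Definition 2.** Let $p_v$ and $p_\eta$ be positive nondecreasing functions on $(0,1]$. The system (1) is *tight* if, conditionally on the past and on $\phi_i$, the variables $v_i$ and $\theta_i$ are independent and satisfy

$$\operatorname{Prob}\{v_i\ge\epsilon-s\}\ge p_v(s),\qquad \operatorname{Prob}\{v_i\le-\epsilon+s\}\ge p_v(s),$$

$$\operatorname{Prob}\{\theta_i\in C_\Theta(u,s)\}\ge p_\eta(s)$$

for all $s\in(0,1]$ and $u\in S$.

No density, zero mean, or stationarity is required. A sample with $\phi_i\in S$ is $s$-extreme with conditional probability at least $p_v(s)p_\eta(s)$.

**Definition 3.** In a *feedback experiment*, $\phi_i$ is a function of the past outputs and of an independent random seed. In an *open loop experiment*, it is a function of the seed only. For given $p_v$ and $p_\eta$, we define three numbers.

- $N_{\rm fb}(r,\gamma)$ is the least $N$ for which some feedback experiment and some estimate $\hat\Theta$ achieve $\operatorname{Prob}\{\operatorname{dist}(\hat\Theta,\Theta)\le r\}\ge1-\gamma$ for every tight system.
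- $N_{\rm ol}(r,\gamma)$ is the same number for open loop experiments.
- $N_{\rm val}(r,\gamma)$ is the least $N$ for which some feedback experiment, with $\epsilon$ given, distinguishes $\Theta\subset\frac12B$ from $\Theta\not\subset(\frac12+r)B$. The error probability must be at most $\gamma$ for every tight system of either kind.

The last number is the cost of merely validating a proposed $l_2$ bound.

**Theorem 2.** For the system (1), assume tightness with given $p_v$ and $p_\eta$. Let $0<r,\gamma\le1/4$ and $p\doteq p_v(r/24)\,p_\eta(r/24)$. Then estimates satisfying

$$\operatorname{Prob}\{\Theta\subset\hat\Theta\subset\Theta+rB,\ \ \epsilon-r\le\hat\epsilon\le\epsilon\}\ge1-\gamma \tag{10}$$

are obtained by a feedback experiment with

$$N\lesssim p^{-1}r^{-(m-1)/2}\ln\frac1{r\gamma}, \tag{11}$$

and by an open loop experiment with

$$N\lesssim p^{-1}r^{-(m-1)}\ln\frac1\gamma . \tag{12}$$

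Furthermore, $N_{\rm val}(r,\gamma)\lesssim p^{-1}r^{-(m-1)/2}\ln(1/\gamma)$.

If $\Theta$ is a polytope with nonempty interior, then with probability at least $1-\gamma$ the same feedback experiment achieves the event in (10) and stops after at most

$$C_\Theta\,p^{-1}\Big(\ln\frac1r\Big)^m\ln\frac{\ln(1/r)}{\gamma} \tag{13}$$

samples, where $C_\Theta$ depends only on $\Theta$.

*Proof:* Put $d_j=2^{1-j}$, and let $j_0$ be the first index with $d_{j_0}\le r$. Both identification experiments begin by repeating $\phi=0$ and take the largest of these outputs as $\hat\epsilon$. Each such output is at least $\epsilon-\lambda r$ with conditional probability at least $p$.

The set $O_0=B$ satisfies (3) with $d_0=2$. At stage $j=0,\dots,j_0-1$, we collect a new batch and put $O_{j+1}=O_j^+$, using $d_j$ and $U_j=U(O_j,d_j)$. The estimate is $\hat\Theta=O_{j_0}$.

Since $d_j>r$ at every stage, Theorem 1 gives the event in (10) provided that $\hat\epsilon\ge\epsilon-\lambda r$ and every window of every stage receives a $\lambda r$-extreme sample. It remains to choose the batches.

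*Feedback.* List the zero regressor, then the elements of $U_0$, then those of $U_1$, and so on. Repeat the $n$th entry $\lceil p^{-1}\ln(2n^2/\gamma)\rceil$ times. Conditionally on the past, it fails to yield the required sample with probability at most $\gamma/(2n^2)$. These probabilities sum to less than $\gamma$.

The bounds (8) do not require (3), so the length $n_*$ of the list always satisfies

$$n_*\lesssim1+\sum_{j<j_0}d_j^{-(m-1)/2}\lesssim r^{-(m-1)/2}.$$

As $N\lesssim p^{-1}n_*\ln(n_*/\gamma)$, we get (11). For a polytope, Appendix B shows that (3) implies $\#U\le C_\Theta(\ln(4/d))^{m-1}$. Summing over the stages gives (13).

*Open loop.* Let $E_j$ be a fixed Euclidean $(\lambda d_j/12)$-net of $S$ with $\#E_j\lesssim d_j^{1-m}$. At stage $j$, repeat each of its points $\ell_j\ge1/p$ times.

For $u\in U_j$, let $n_u$ be the number of points of $E_j$ in $W(u,\lambda)$. By (4), every net point within distance $\lambda d_j/12$ of $W(u,\lambda/5)$ is counted. Hence $n_u\ge1$, and (7) gives $n_u\gtrsim1/\xi(u)$.

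The windows are determined by the earlier batches. By (8), the conditional probability that one of them receives no extreme sample is at most

$$\sum_{u\in U_j}e^{-p\ell_jn_u}\le e^{-p\ell_j}\sum_{u\in U_j}\frac1{n_u}\le C_0e^{-p\ell_j},$$

where $C_0\ge1$ depends only on $m$. Take $\ell_j=\lceil p^{-1}\ln(C_02^{j_0-j+1}/\gamma)\rceil$, and use $\lceil p^{-1}\ln(2/\gamma)\rceil$ zero regressors. The total failure probability is at most $\gamma$, and

$$N\lesssim p^{-1}\sum_{j<j_0}(2^{j_0-j}r)^{1-m}\Big(j_0-j+\ln\frac1\gamma\Big),$$

which gives (12).

*Validation.* Take a $\sqrt r$-net of $S$ with $\lesssim r^{-(m-1)/2}$ points, and repeat each point $\lceil p^{-1}\ln(1/\gamma)\rceil$ times. Reject the bound if some $y_i>\frac12+\epsilon$. This never happens when $\Theta\subset\frac12B$. If $\Theta$ contains a point $z$ with $\|z\|_2>\frac12+r$, some net point $u$ has $u^Tz>\frac12+\frac r2$. A $\lambda r$-extreme sample at $u$ then causes rejection, and one occurs with probability at least $1-\gamma$. $\square$

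The tightness functions are used only to fix the numbers of repetitions. If they are unknown, split a budget $N$ equally among the zero regressor and $\lceil2\log_2N\rceil+1$ stages, and spread each share evenly over $U_j$. Accept an update only if $O\subset O^++dB$, and otherwise keep $O$.

Suppose that $N/\ln N$ exceeds a suitable constant times the right side of (11). Then, with probability at least $1-\gamma$, all stages with $d_j>r$ succeed and are accepted. The later stages shrink the set by at most $\sum_{j\ge j_0}d_j\le2r$. Thus Hausdorff error $2r$ is reached without knowing $p_v$ or $p_\eta$.

## 5. The Necessary Number of Samples

We show that the three worst case orders of Theorem 2 cannot be improved.

**Definition 4.** The pair $(p_v,p_\eta)$ is *regular* if both functions are continuous and the following hold.

1. There is $\kappa$ with $p_v(2s)\le\kappa p_v(s)$ and $p_\eta(2s)\le\kappa p_\eta(s)$ for $s\le1/2$.
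2. The function $p_\eta(s)/s^{(m-1)/2}$ is nondecreasing.
3. We have $p_v(1)\le1/2$ and $p_\eta(1)\le c_0$, where $c_0=c_0(m,\kappa)>0$ is fixed in Lemma 4.

The functions $cs^a$ and $cs^b$ form a regular pair when $a\ge0$, $b\ge(m-1)/2$, and $c$ is small. The restriction on $b$ is already implicit in the reference$^{6)}$: a ball has about $s^{-(m-1)/2}$ disjoint caps of depth $s$, so it cannot be tight with a smaller exponent. Condition 3 can be arranged by multiplying the functions by a constant.

The main result is as follows.

**Theorem 3.** For the system (1), assume that $(p_v,p_\eta)$ is regular. Then there is $r_0>0$ such that, for $0<r\le r_0$ and $0<\gamma\le1/4$,

$$N_{\rm fb}(r,\gamma)\asymp\frac{r^{-(m-1)/2}}{p_v(r)p_\eta(r)}\ln\frac1{r\gamma}, \tag{14}$$

$$N_{\rm ol}(r,\gamma)\asymp\frac{r^{-(m-1)}}{p_v(r)p_\eta(r)}\ln\frac1\gamma, \tag{15}$$

$$N_{\rm val}(r,\gamma)\asymp\frac{r^{-(m-1)/2}}{p_v(r)p_\eta(r)}\ln\frac1\gamma. \tag{16}$$

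The constants and $r_0$ depend only on $m$, $p_v$, and $p_\eta$. The lower bounds hold even if $(\theta_i)$ and $(v_i)$ are independent i.i.d. sequences and $\epsilon$ and the law of $v_i$ are known.

In this section the implied constants may depend on $m$, $p_v$, and $p_\eta$. The difficulty is that, for an i.i.d. parameter, a change of $\Theta$ at one place alters the law of the output for almost every regressor. We construct a change that is nearly invisible except from a narrow range of directions.

Put $t=3r$, and fix the least integer $k\ge m$ with $2^k\ge2\kappa$. For a measure $Q$ on $\mathbf R$, let $\Delta_xQ$ be $Q$ minus its shift by $x$, and let $\|\cdot\|_1$ be the total variation norm. For a probability measure $Q$,

$$\|\Delta_x^kQ\|_1\le2^k,\qquad \|\Delta_x^kQ\|_1\le|x|^k\int|f^{(k)}|, \tag{17}$$

where the second bound applies if $Q$ has a smooth density $f$.

**The disturbance.** Let $\epsilon=1$ and $v=\pm(1-\zeta T)$, where the sign, $\zeta$, and $T$ are independent. The sign is fair, and $\zeta$ has a smooth density supported in $[0,1]$. The variable $T\in[0,1]$ satisfies $\operatorname{Prob}\{T\le s\}=2p_v(s)$ for $0<s<1$.

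The law $q$ of $v$ meets Definition 2. Regularity gives $\operatorname{Prob}\{T\le2^jt\}\le\kappa^jp_v(t)/p_v(1)$. Conditioning on $T$ and the sign, we obtain from (17), for $|x|\le t$,

$$\|\Delta_x^kq\|_1\lesssim \mathrm E\min(1,t/T)^k\lesssim\sum_{j\ge0}2^{-kj}\operatorname{Prob}\{T\le2^jt\}\lesssim p_v(t). \tag{18}$$

**The lens.** Fix a direction $w\in S$ and a width $\omega>0$. Let $X\in w^\perp$ have a fixed smooth radial density that is positive exactly on the open unit ball of $w^\perp$. Let $J$ be an independent binomial variable with parameters $2k$ and $1/2$. Define

$$Z=\omega X+\Big(\frac12+t\,(1-J-8\|X\|_2^2)\Big)w. \tag{19}$$

Let $\nu_w^1$ be the law of $Z$, and let $\nu_w^0$ be its law given that $J$ is odd. The *lens* $L_w$ is the set of points (19) with $J=0$ and $\|X\|_2\le1$.

**Lemma 3.** Let $\mu^0,\mu^1$ be laws of $\theta_i$ such that, for some $V>0$,

$$\mu^1\ge V\nu_w^1,\qquad \mu^1-\mu^0=V(\nu_w^1-\nu_w^0).$$

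Let $Q^0,Q^1$ be the corresponding laws of the output for a regressor $\phi\in B$ and the disturbance law $q$. They coincide if $\phi=0$. Otherwise, with $\alpha$ the sine of the angle between $\phi$ and $w$, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(Q^0\|Q^1)\lesssim Vp_v(t)\min\Big(1,\frac t{\omega\alpha}\Big)^k. \tag{20}$$

*Proof:* We have

$$\nu_w^1-\nu_w^0=4^{-k}\sum_{j=0}^{2k}(-1)^j\binom{2k}j\operatorname{Law}(Z\mid J=j).$$

Hence $|\nu_w^1-\nu_w^0|\le\nu_w^1$, and so $|Q^1-Q^0|\le Q^1$ as measures. It follows that

$$\mathrm{KL}(Q^0\|Q^1)\le\int\Big(\frac{dQ^0}{dQ^1}-1\Big)^2dQ^1\le\|Q^1-Q^0\|_1 .$$

Let $R$ be the law of $\phi^TZ$ given $J=0$, and put $x=-t\phi^Tw$. The same binomial formula gives

$$Q^1-Q^0=4^{-k}V\Delta_x^{2k}(R*q)=4^{-k}V(\Delta_x^kR)*(\Delta_x^kq).$$

By (18), it suffices to prove $\|\Delta_x^kR\|_1\lesssim\min(1,t/(\omega\alpha))^k$. If $\omega\alpha<32t$, the first bound of (17) applies.

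Otherwise, in suitable coordinates of $w^\perp$ and given $J=0$,

$$\phi^TZ=\text{const}+\|\phi\|_2\,\omega\alpha\,(X_1-\beta\|X\|_2^2),\qquad|\beta|\le1/4 .$$

With the other coordinates fixed, the map $X_1\mapsto X_1-\beta\|X\|_2^2$ has derivative in $[1/2,3/2]$ on the support of $X$. By a change of variable, $X_1-\beta\|X\|_2^2$ has a smooth density supported in $[-2,2]$, whose $k$th derivative is bounded uniformly in $\beta$. Since $|x|\le t\|\phi\|_2$, the second bound of (17) gives the claim. $\square$

**Two families of systems.** We attach lenses to a base set $K$ carrying a law $\mu_K$.

- *Ball family.* Here $K=\frac12B$, the law $\mu_K$ is uniform on its boundary, and $\omega=\sqrt t$. The directions $w_1,\dots,w_M$ form a maximal $8\sqrt t$-separated subset of $S$, so $M\asymp t^{-(m-1)/2}$.
- *Box family.* Here $M=1$, the direction $w_1=w$ is arbitrary, and $\omega=1/(2\sqrt m)$. The set $K$ is a centered box with half side $1/2$ along $w$ and half sides $\omega$ in $w^\perp$. The law $\mu_K$ is uniform on its vertices.

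For $I\subset\{1,\dots,M\}$, put

$$\Theta_I=\operatorname{conv}\Big(K\cup\bigcup_{l\in I}L_{w_l}\Big),\qquad \mu_I=(1-MV)\mu_K+V\sum_{l\in I}\nu_{w_l}^1+V\sum_{l\notin I}\nu_{w_l}^0,$$

where $V=C_1p_\eta(2t)$.

**Lemma 4.** The constants $C_1$ and $c_0$ can be chosen, depending only on $m$ and $\kappa$, so that the following holds in both families for small $t$. Each $\mu_I$ is a probability law on $\Theta_I\subset B$ that satisfies the cap condition of Definition 2. Moreover, $\operatorname{dist}(\Theta_I,\Theta_{I'})\ge t$ for $I\ne I'$.

*Proof:* Write (19) as $\omega X+(\frac12-\tau)w$. If $J\ge1$ or $\|X\|_2\ge1/2$, then $4t\|X\|_2^2\le\tau\le1/2$ for small $t$. Such a point lies in $K$. This is immediate for the box. For the ball, its squared norm is $t\|X\|_2^2+\frac14-\tau(1-\tau)\le\frac14$.

Hence $\mu_I$ is supported in $\Theta_I$. Also $L_w-tw\subset K$, so $\Theta_I\subset K+tB\subset B$. Regularity gives $p_\eta(s)\le c_0s^{(m-1)/2}$. Once $C_1$ is fixed, a small $c_0$ therefore ensures $MV\le1/2$.

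Take $u\in S$ and $s\in(0,1]$. If $s\ge2t$ or $h_{\Theta_I}(u)=h_K(u)$, then $C_{\Theta_I}(u,s)\supset C_K(u,s/2)$. The latter has $\mu_I$-measure at least $c(m)s^{(m-1)/2}$, which is at least $p_\eta(s)$ for small $c_0$.

In the remaining case, $s<2t$ and $h_{\Theta_I}(u)$ is attained at a lens point outside $K$. Its coordinate $X_0$ has $\|X_0\|_2<1/2$. On this lens, $u^TZ$ is a quadratic function of $X$ with an interior maximum at $X_0$. Thus

$$u^TZ\ge h_{\Theta_I}(u)-8t\|X-X_0\|_2^2 .$$

So the cap contains the lens points with $\|X-X_0\|_2^2\le s/(32t)$. These have $\|X\|_2\le3/4$, where the density of $X$ is bounded below. Their $\mu_I$-measure is at least $c(m)4^{-k}V(s/2t)^{(m-1)/2}$. For $C_1=4^k/c(m)$, this is at least $p_\eta(s)$ by condition 2 of Definition 4.

Finally, $h_{\Theta_I}(w_l)\ge\frac12+t$ for $l\in I$. We claim that $h_{\Theta_I}(w_l)=\frac12$ for $l\notin I$, which needs checking only for the ball. A point $z$ of another lens $L_{w_{l'}}$ has $\|z\|_2\le\frac12+t$ and $\|z-w_{l'}/2\|_2\le2\sqrt t$. Hence $\|z-w_l/2\|_2\ge2\sqrt t$, and

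$$w_l^Tz=\|z\|_2^2+\tfrac14-\|z-w_l/2\|_2^2\le\tfrac12+2t-4t<\tfrac12 .$$

The separation follows. $\square$

*Proof of Theorem 3:* The upper bounds follow from Theorem 2 and condition 1 of Definition 4. That condition also gives $Vp_v(t)\lesssim\bar p\doteq p_v(r)p_\eta(r)$.

Fix an experiment of length $N$. Let $P_I$ be the law of the seed and the data when the $\theta_i$ have law $\mu_I$, the $v_i$ have law $q$, and all are independent. These systems are tight by Lemma 4. Write $\mathrm{kl}(a,b)$ for the divergence between Bernoulli laws with means $a$ and $b$. We use

$$\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2,\qquad \mathrm{kl}(1-\gamma,\gamma)\gtrsim\ln(1/\gamma)\quad(\gamma\le1/4).$$

*Feedback.* Take the ball family. For $\phi\ne0$, let $\alpha_l$ be the sine of the angle between $\phi$ and $w_l$. The number of indices with $\alpha_l\le2^j\sqrt t$ is $\lesssim2^{j(m-1)}$. Since $k\ge m$,

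$$\sum_l\min(1,\sqrt t/\alpha_l)^k\lesssim1\quad\text{uniformly in }\phi .$$

By the chain rule, $\mathrm{KL}(P_I\|P_{I\cup\{l\}})$ is the expectation of the sum of the one-step divergences. This expectation is under $P_I$, whatever $l$ is. Lemma 3 therefore gives, for every $I$,

$$\sum_{l\notin I}\mathrm{KL}(P_I\|P_{I\cup\{l\}})\lesssim N\bar p. \tag{21}$$

Suppose that an estimate has the required accuracy and confidence. The events $A_I=\{\operatorname{dist}(\hat\Theta,\Theta_I)\le r\}$ are disjoint, because $t=3r$, and $P_I(A_I)\ge1-\gamma$.

Average over the $M2^{M-1}$ pairs $(I,l)$ with $l\notin I$. The average of $P_{I\cup\{l\}}(A_I)$ is

$$\frac1{M2^{M-1}}\sum_{I'}\sum_{l\in I'}P_{I'}(A_{I'\setminus\{l\}})\le\frac{2\gamma}M .$$

By (21), the average divergence is $\lesssim N\bar p/M$. Data processing and the joint convexity of $\mathrm{kl}$ now yield

$$\frac{N\bar p}M\gtrsim(1-\gamma)\ln\frac M{2\gamma}-\ln2 .$$

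As $M\asymp r^{-(m-1)/2}$, this proves (14) for small $r$.

*Validation.* In the ball family, $\Theta_\emptyset=\frac12B$, whereas $\Theta_{\{l\}}$ contains a point of norm $\frac12+3r$. A valid test forces $\mathrm{KL}(P_\emptyset\|P_{\{l\}})\ge\mathrm{kl}(1-\gamma,\gamma)$ for every $l$. Inequality (21) with $I=\emptyset$ gives (16).

*Open loop.* Take the box family. Now the law of the regressors does not depend on the system. For every $\phi\ne0$,

$$\int_S\min\Big(1,\frac t{\omega\alpha}\Big)^kd\sigma(w)\lesssim t^{m-1},$$

because $\sigma\{w:\alpha\le s\}\lesssim s^{m-1}$ and $k\ge m$. Sum the right side of (20) over the samples and average over the seed and $w$. It follows that, for some $w$,

$$\mathrm{KL}(P_\emptyset\|P_{\{1\}})\lesssim N\bar p\,t^{m-1}.$$

The two sets are at distance at least $3r$, so the left side must be at least $\mathrm{kl}(1-\gamma,\gamma)$. This gives (15). $\square$

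If $p_v\equiv1/2$, then (18) also holds for $v_i=0$. Hence Theorem 3 remains valid for systems known to have no disturbance.

The two families explain the gap between (14) and (15). A bulge of height $r$ on a curved boundary is visible within an angle of order $\sqrt r$. A bulge of the same height on a flat face is visible only within an angle of order $r$. A convex set cannot have many large flat faces, and feedback locates them. An open loop experiment must allow for such a face in every direction.

## 6. Example

A parameter distributed uniformly in a ball has cap probabilities of order $s^{(m+1)/2}$. A uniform disturbance has tail probabilities of order $s$. Table 1 lists the orders for these tightness functions at a fixed confidence. Its left column corresponds to the numerical example of the reference$^{6)}$.

**Table 1** Order of the number of samples for accuracy $r$

| Task | $m=2$, no disturbance | $m=5$, $p_v(s)\asymp s$ |
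|---|---|---|
| Locate the center of a known ball$^{6)}$ | $r^{-3/2}$ | $r^{-4}$ |
| Validate a given ball | $r^{-2}$ | $r^{-6}$ |
| Identify the set with feedback | $r^{-2}\ln(1/r)$ | $r^{-6}\ln(1/r)$ |
| Identify the set in open loop | $r^{-5/2}$ | $r^{-8}$ |

The first row is an upper bound. The other rows are exact worst case orders over all systems with these tightness functions. A particular distribution may be easier.

## 7. Concluding Remarks

Tightness alone allows the uncertainty set and the disturbance bound to be identified, together with an outer bound suitable for robust design. For regular tightness functions, we have found the necessary and sufficient number of samples with feedback, in open loop, and for validation. Feedback gives a polynomial saving in every dimension $m\ge2$.

The dimension is treated as fixed, and the dependence of the constants on $m$ has not been optimized. Computational cost has not been studied. The upper bounds require regressors that can be assigned freely, so models whose regressors contain past outputs remain open.

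## References

1) M. Milanese and A. Vicino: Optimal Estimation Theory for Dynamic Systems with Set Membership Uncertainty – An Overview, *Automatica*, **27**-6, 997/1009 (1991)
2) E.-W. Bai, H. Cho and R. Tempo: Convergence Properties of the Membership Set, *Automatica*, **34**-10, 1245/1249 (1998)
3) H. Akçay: The Size of the Membership-Set in a Probabilistic Framework, *Automatica*, **40**-2, 253/260 (2004)
4) Y. Li, J. Yu, L. Conger, T. Kargin and A. Wierman: Learning the Uncertainty Sets of Linear Control Systems via Set Membership – A Non-asymptotic Analysis, *Proceedings of the 41st International Conference on Machine Learning*, arXiv:2309.14648 (2024)
5) H. Xu and Y. Li: On the Sample Complexity of Set Membership Estimation for Linear Systems with Disturbances Bounded by Convex Sets, arXiv:2406.00574 (2024)
6) W. Kitamura and Y. Fujisaki: Convergence Properties of the Membership Set in the Presence of Disturbance and Parameter Uncertainty, *Transactions of the Society of Instrument and Control Engineers*, **39** (2003)
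7) M. C. Campi, G. Calafiore and S. Garatti: Interval Predictor Models – Identification and Reliability, *Automatica*, **45**, 382/392 (2009)
8) L. Lützow, M. J. Kochenderfer and M. Althoff: Data-Driven Identification of Uncertainty Sets with Conformance Guarantees, arXiv:2611.31127 (2026)
9) R. J. Gardner, M. Kiderlen and P. Milanfar: Convergence of Algorithms for Reconstructing Convex Bodies and Directional Measures, *The Annals of Statistics*, **34**-3, 1331/1374 (2006)
10) A. Guntuboyina: Optimal Rates of Convergence for Convex Set Estimation from Support Functions, *The Annals of Statistics*, **40**-1, 385/411 (2012)
11) V.-E. Brunel, J. M. Klusowski and D. Yang: Estimation of Convex Supports from Noisy Measurements, arXiv:1804.09879 (2018)
12) R. M. Dudley: Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *Journal of Approximation Theory*, **10**, 227/236 (1974)
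13) M. Lindenbaum and A. M. Bruckstein: Blind Approximation of Planar Convex Sets, *IEEE Transactions on Robotics and Automation*, **10**-4, 517/529 (1994)
14) G. Rote: The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions, *Computing*, **48**, 337/361 (1992)
15) A. V. Lotov, V. A. Bushenkov and G. K. Kamenev: *Interactive Decision Maps – Approximation and Visualization of Pareto Frontier*, Kluwer (2004)
16) M. Simchowitz, K. Jamieson, J. W. Suchow and T. L. Griffiths: Adaptive Sampling for Convex Regression, arXiv:1808.04523 (2018)
17) I. Bárány and D. G. Larman: Convex Bodies, Economic Cap Coverings, Random Polytopes, *Mathematika*, **35**, 274/291 (1988)
18) R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount: Optimal Bound on the Combinatorial Complexity of Approximating Polytopes, arXiv:1910.14459 (2019)

## Appendix A. The mean square of the cap area

We prove $\int_S\xi^2d\sigma\lesssim d^{m-1}$. Write $a(u)=\operatorname{vol}C_G(u,d)$. For $x\in G$, let $R_x=(G-x)\cap(x-G)$ be the centered Macbeath region. Define

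$$\Gamma=\{(x,u)\in G\times S:\ x\in C_G(u,d),\ \operatorname{vol}R_x\ge(2m)^{-m}a(u)\}.$$

First fix $u$, and take a John ellipsoid with $c+E\subset C_G(u,d)\subset c+mE$. Every $x\in c+E/2$ has $E/2\subset R_x$, so $(x,u)\in\Gamma$. The section of $\Gamma$ at $u$ thus has volume at least $(2m)^{-m}a(u)$.

Next fix $x$. If $(x,u)\in\Gamma$, then $u^Tz\le d$ for all $z\in R_x$. So the segment from $0$ to $u$ lies in $dR_x^\circ$. John's theorem for symmetric bodies gives $\operatorname{vol}R_x\cdot\operatorname{vol}R_x^\circ\lesssim1$. The section of $\Gamma$ at $x$ therefore has $\sigma$-measure $\lesssim d^m/\operatorname{vol}R_x$.

This section is empty unless $x$ is within distance $d$ of the boundary of $G$. Those points have total volume $\lesssim d$, since $G\subset3B$ is convex. By Fubini's theorem,

$$\int_Sa^2\,d\sigma\lesssim\iint_\Gamma a(u)\,dx\,d\sigma\lesssim\iint_\Gamma\operatorname{vol}R_x\,d\sigma\,dx\lesssim d^{m+1}.$$

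Division by $d^2$ gives the assertion.

## Appendix B. The case of a polytope

Let $\Theta$ be a polytope with nonempty interior, and assume (3). Constants here may depend on $\Theta$. Since $\Theta+dB\subset G\subset\Theta+2dB$, we have

$$C_G(u,d)\subset C_\Theta(u,2d)+2dB .$$

Triangulate $\Theta$. Its cap is covered by the caps of the simplices with the same direction and depth, so it suffices to treat one simplex $D$.

Let $z_0$ be a vertex of $D$ maximizing $u^Tz$, and let $b_1,\dots,b_m$ be the edge vectors from $z_0$. A point $z_0+\sum_jx_jb_j$ of $C_D(u,2d)$ has $0\le x_j\le\min(1,2d/|u^Tb_j|)$. Adding a vector of $2dB$ changes each $x_j$ by $\lesssim d$. Hence

$$\operatorname{vol}\big(C_D(u,2d)+2dB\big)\lesssim\prod_{j=1}^m\frac d{d+|u^Tb_j|}.$$

The numbers $u^Tb_j$ are linear coordinates of $u$. In these coordinates, radial projection of $S$ onto the surface of the cube $[-1,1]^m$ is bi-Lipschitz and rescales all coordinates by a factor bounded above and below. On each face of the cube, one factor of the product is $\lesssim d$, and each of the others has integral $\lesssim d\ln(4/d)$.

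Summing over the finitely many faces, vertices, and simplices gives

$$\int_S\xi\,d\sigma\lesssim d^{m-1}(\ln(4/d))^{m-1}.$$

By (8), $\#U\le C_\Theta(\ln(4/d))^{m-1}$.
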